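\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\aver}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\title{The quadratic Wasserstein metric for matching dilations with unknown axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the landscape of the quadratic Wasserstein ($W_2$) misfit when a known template is matched to data by a dilation whose principal axes are unknown. First, we show that for every template density the misfit is nonconvex in the dilation matrix, unless the true dilation is scalar. Second, we prove that the true dilation is nevertheless the only positive-definite stationary point, in every dimension and for every template with scalar covariance. The result is stable under noise, and it fails for every other covariance. Third, we show that spurious minima among singular dilations are possible exactly when the true dilation has three or more distinct eigenvalues. We also give descent iterations that converge globally, at a linear rate independent of the dimension and of the shape of the template.
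\end{abstract}

\section{Introduction}
\label{SEC:Intro}

We consider the inverse problem of finding how a known probability density $\phi$ on $\bbR^d$, called the template, has been shifted and stretched to produce a datum $g$. The forward model is
\begin{equation}\label{EQ:Model}
f(m)(\bx)=\frac{1}{\det S}\,\phi\big(S^{-1}(\bx-\bar\bx)\big),\qquad m=(S,\bar\bx),
\end{equation}
with $S$ symmetric and positive-definite. The eigenvalues of $S$ are the stretch factors and its eigenvectors are the axes. The equation $f(m)=g$ is solved by applying a descent method to the misfit $\frac12W_2^2(f(m),g)$. This model is a basic test for a misfit, since the good behavior of $W_2$ under translations and dilations is the usual reason for preferring it to $L^2$~\cite{EF,EFY,ERY,EY}.

Two cases are well understood. If the axes are known and fixed, the misfit is convex in the stretch factors~\cite[Theorem 3]{EFY}, and jointly convex in these and the shift~\cite[Theorem 3.1]{EY}. If $\phi$ is radial, the misfit is given by the same formula as for Gaussians~\cite{Gelbrich} and is convex in $\Sigma=S^2$~\cite{BJL}; see~\cite{AM} for estimation in this setting. Engquist, Ren and Yang~\cite[Section 5.1]{ERY} consider a general template together with a general $S=\Sigma^{1/2}$, and state that the misfit is a convex quadratic function of $S$. Their formula is the cost of an affine map. That map is optimal only if $S$ commutes with the true dilation, so the formula is in general an upper bound. Aldrigo~\cite{Aldrigo} recently disproved a related statement on barycenters in the family~\eqref{EQ:Model}. On the other hand, once rotations are allowed, Wasserstein alignment is a well-known nonconvex problem~\cite{AJJ,CG,PSW}.

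This leaves a question that, to our knowledge, has not been studied. \emph{If the template is arbitrary and the axes of the dilation are unknown, can the $W_2$ misfit have spurious local minima?} The optimal map is now nonlinear and has no formula. We find that the answer is governed by the covariance of the template. If the covariance is scalar, there are no spurious stationary points, whatever the shape of the template. For every other covariance, some template has a spurious minimum.

We fix notation in Section~\ref{SEC:Setup}. In Section~\ref{SEC:Main} we show that convexity fails, and then prove the main result, Theorem~\ref{THM:Main}, which bounds the reconstruction error by the size of the gradient and of the noise. Section~\ref{SEC:Aniso} shows that its hypothesis is necessary and that its constants have the right order. In Section~\ref{SEC:Iter} we decide when singular dilations can trap a descent method, and prove global convergence of two iterations. Section~\ref{SEC:Concl} contains concluding remarks.

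\section{Background and problem setup}
\label{SEC:Setup}

For matrices we write $\aver{A,A'}=\Tr(A^\top A')$, $\|A\|^2=\aver{A,A}$ and $\sym A=(A+A^\top)/2$. The operator norm is $\|A\|_{\op}$, and $\preceq$ is the order of quadratic forms. For a random vector, $\|X\|_2^2=\bbE|X|^2$.

A \emph{template} is a probability measure $\phi$ on $\bbR^d$ with mean zero and finite covariance $C\succ0$. It may be a point cloud. After rescaling space, the largest eigenvalue of $C$ is $1$. We denote the smallest by $1-\eta$, so that
\[
(1-\eta)I\preceq C\preceq I .
\]
The template is \emph{isotropic} if $\eta=0$. This is a condition on second moments only and implies no symmetry of $\phi$.

The square of $W_2$ is the squared distance between the means plus the square of $W_2$ between the centered measures. The shift in~\eqref{EQ:Model} therefore contributes a separate convex quadratic term, and we drop it. Let $f(S)$ be the law of $SX$ with $X\sim\phi$. Let $B\succ0$ be the true dilation and $g=f(B)$. The measured datum $g_\delta$ is any probability measure with $W_2(g_\delta,g)\le\delta$, and we speak of \emph{exact data} when $\delta=0$. The misfit is
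\begin{equation}\label{EQ:Phi}
\Phi(S):=\frac12W_2^2(f(S),g_\delta)=\min_\pi q_\pi(S),\qquad q_\pi(S):=\frac12\bbE|SX-V|^2,
\end{equation}
where $\pi$ runs over the joint laws of $(X,V)$ with $X\sim\phi$ and $V\sim g_\delta$. This makes sense for all $S\succeq0$. Each $q_\pi$ is a strictly convex quadratic function on symmetric matrices, with gradient
\begin{equation}\label{EQ:G}
G=\sym\bbE\big[(SX-V)X^\top\big].
\end{equation}

When $\pi$ is optimal at $S$, we call $G$ \emph{a gradient of $\Phi$ at $S$}. We call $S\succ0$ \emph{stationary} if some gradient vanishes there. Since $q_\pi$ touches $\Phi$ from above at $S$, we have $G=\nabla\Phi(S)$ wherever $\Phi$ is differentiable, and every local minimizer $S\succ0$ is stationary. For exact data, $\Phi(S)=0$ gives $SCS=BCB$, hence $(C^{1/2}SC^{1/2})^2=(C^{1/2}BC^{1/2})^2$ and $S=B$. A local minimizer other than $B$ is thus not global, and we call it \emph{spurious}.

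We use standard facts on optimal transport from~\cite{Villani}, the operator monotonicity of the square root~\cite{Bhatia}, and the inequality of Araki and Yamagami~\cite{AY}: for square matrices $Z_1,Z_2$,
\begin{equation}\label{EQ:AY}
\big\|(Z_1Z_1^\top)^{1/2}-(Z_2Z_2^\top)^{1/2}\big\|\le\sqrt2\,\|Z_1-Z_2\| .
\end{equation}

\begin{remark}
For an isotropic template and exact data, Gelbrich's lower bound~\cite{Gelbrich} and~\eqref{EQ:AY} give $\frac14\|S-B\|^2\le\Phi(S)\le\frac12\|S-B\|^2$. These known bounds concern the values of $\Phi$. Our aim is a lower bound on its gradient.
\end{remark}

\section{Stationary points of the $W_2$ misfit}
\label{SEC:Main}

\subsection{Loss of convexity}

For exact data, the coupling $V=BX$ follows the true correspondence between points. We call it the \emph{diagonal coupling}. Its cost, $q_0(S)=\frac12\bbE|(S-B)X|^2$, is the quadratic function computed in~\cite{ERY}.

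\begin{theorem}\label{THM:Convex}
Let $\phi$ have a density and let the data be exact. For $S\succ0$, we have $\Phi(S)=q_0(S)$ if and only if $SB=BS$. Moreover, $\Phi$ is convex on $\{S\succ0\}$ if and only if $B$ is a multiple of $I$.
\end{theorem}
\begin{proof}
If $SB=BS$, then $BS^{-1}$ is symmetric and positive-definite. It is the gradient of a convex function and hence an optimal map. Conversely, if it is optimal, Brenier's theorem gives a convex $u$ with $\nabla u(\bx)=BS^{-1}\bx$ on a set of positive measure. By Alexandrov's theorem, $\nabla u$ has a symmetric derivative at some density point of this set. So $BS^{-1}$ is symmetric, that is, $SB=BS$. In particular $\Phi=q_0$ is convex when $B$ is scalar.

Now let $\Delta(S):=q_0(S)-\Phi(S)=\max_\pi\bbE[SX\cdot(V-BX)]$. This function is nonnegative and positively homogeneous of degree one. If $\Phi$ is convex, so is
\[
\lim_{t\downarrow0}t^{-1}\big(\Phi(tS)-\Phi(0)\big)=-\Tr(SCB)-\Delta(S).
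\]
Then $\Delta$ is concave and nonnegative on the open cone and vanishes at $B$, so it vanishes identically. By the first part, $B$ commutes with every $S\succ0$ and is scalar.
\end{proof}

\subsection{Reduction to a matrix inequality}
\label{SUBSEC:Reduction}

Fix $S\succeq0$, and let $(X,V)$ be optimal at $S$. Gluing this coupling to an optimal coupling of $g_\delta$ and $g$, we may write
\[
V=BY+\xi,\qquad Y\sim\phi,\qquad \|\xi\|_2\le\delta .
\]
We introduce the matrices
\begin{equation}\label{EQ:MZR}
M:=I-C+\bbE[YX^\top],\qquad Z:=BM,\qquad R:=\sym Z,\qquad N:=\bbE[\xi X^\top].
\end{equation}
For vectors $u,v$ we have
\[
u^\top Mv=u^\top(I-C)v+\bbE[(u\cdot Y)(v\cdot X)]\le\tfrac12(|u|^2+|v|^2),
\]
so $\|M\|_{\op}\le1$. Also $\aver{N,A}=\bbE[\xi\cdot AX]\le\delta\|A\|$ for all $A$, so $\|N\|\le\delta$. Formula~\eqref{EQ:G} becomes
\begin{equation}\label{EQ:S-R}
S-R=G+\sym\big(N+(S-B)(I-C)\big).
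\end{equation}

Expanding squares gives, for every symmetric $S'$,
\begin{equation}\label{EQ:Expand}
\|S'X-BY\|_2^2=\|(S'-B)Y\|_2^2+2\aver{S',B-R}.
\end{equation}
The pair $(Y,V)$ is admissible in~\eqref{EQ:Phi}, so $\|SX-V\|_2\le\|SY-V\|_2$. Therefore
\begin{equation}\label{EQ:Compete}
\|SX-BY\|_2\le\|(S-B)Y\|_2+2\delta\le\|S-B\|+2\delta .
\end{equation}
Squaring the first inequality and using~\eqref{EQ:Expand}, we obtain
\begin{equation}\label{EQ:Opt}
\aver{S,B-R}\le2\delta\big(\|S-B\|+\delta\big).
\end{equation}

If $B-R$ were positive-semidefinite, \eqref{EQ:Opt} would force it to be small. It need not be. The next lemma shows that it becomes so after a correction $H$ that is orthogonal to $R$.

\begin{lemma}\label{LEM:Matrix}
Let $B\succ0$, $b=\|B\|_{\op}$, $\|M\|_{\op}\le1$, $Z=BM$ and $R=\sym Z$. Set
\[
P=(ZZ^\top)^{1/2},\qquad P'=(Z^\top Z)^{1/2},\qquad H=\tfrac12(P'-P).
\]
Then
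\begin{enumerate}
\item[(i)] $P\preceq B$, $\ P+P'\pm2R\succeq0$, and $B-R+H\succeq0$;
\item[(ii)] $\Tr H=0$ and $\aver{R,H}=0$;
\item[(iii)] $\|B-R\|^2+\|H\|^2\le2b\Tr(B-R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Z=PU$ with $U$ orthogonal, so that $P'=U^\top PU$.

(i) From $P^2=BMM^\top B\preceq B^2$ we get $P\preceq B$. Next, $P+P'\pm2R=(I\pm U)^\top P(I\pm U)$. Finally, $B-R+H=(B-P)+\frac12(P+P'-2R)$.

(ii) We have $\Tr P'=\Tr P$ and $\Tr(ZP')=\Tr(P^2U)=\Tr(ZP)$.

(iii) With $K=P^{1/2}UP^{1/2}$,
\[
\|P'-P\|^2=2\|P\|^2-2\Tr(K^\top K)\le2\|P\|^2-2\Tr(K^2)=\|Z-Z^\top\|^2 .
\]
(This step is a special case of an inequality of Kittaneh~\cite{Kittaneh}.) Hence the left side of (iii) is at most $\|B-R\|^2+\|R-Z\|^2=\|B-Z\|^2$. Since $B^2\preceq bB$ and $(I-M)(I-M)^\top\preceq2I-M-M^\top$,
\[
\|B-Z\|^2=\aver{B^2,(I-M)(I-M)^\top}\le b\aver{B,2I-M-M^\top}=2b\Tr(B-R).\qedhere
\]
\end{proof}

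\subsection{Uniqueness and stability}

For $S\succ0$ we define $\kappa(S):=\|B\|_{\op}/\lambda_{\min}(S)$. At $S=B$ this is the condition number of $B$.

\begin{theorem}\label{THM:Main}
Let $\phi$ be any template in any dimension. Let $S\succ0$, $\kappa=\kappa(S)$, and let $G$ be any gradient of $\Phi$ at $S$. Then
\begin{equation}\label{EQ:Main}
\big(1-(\kappa+1)\eta\big)\,\|S-B\|\le(\kappa+1)\big(\|G\|+5\delta\big).
\end{equation}
In particular, if $\phi$ is isotropic and the data are exact, then $B$ is the only stationary point of $\Phi$ among positive-definite matrices.
\end{theorem}
\begin{proof}
Put $x=\|B-R\|$, $y=\|H\|$ and $z=\|S-R\|$, so that $\|S-B\|\le x+z$. By parts (i) and (ii) of Lemma~\ref{LEM:Matrix} and by~\eqref{EQ:Opt},
\begin{align*}
\lambda_{\min}(S)\Tr(B-R)&\le\aver{S,B-R+H}=\aver{S,B-R}+\aver{S-R,H}\\
&\le2\delta(x+z+\delta)+zy .
\end{align*}
Part (iii) then gives $x^2+y^2\le4\kappa\delta(x+z+\delta)+2\kappa zy$. Using $2\kappa zy\le y^2+\kappa^2z^2$ and completing the square in $x$, we find
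\[
(x-2\kappa\delta)^2\le\kappa^2z^2+4\kappa\delta z+4\kappa(\kappa+1)\delta^2\le\big(\kappa z+2(\kappa+1)\delta\big)^2 .
\]
Thus $\|S-B\|\le x+z\le(\kappa+1)(z+4\delta)$. By~\eqref{EQ:S-R} we have $z\le\|G\|+\delta+\eta\|S-B\|$, and~\eqref{EQ:Main} follows.
\end{proof}

\paragraph{Key observations.} The estimate involves no regularity, separation or unimodality of the template. For an isotropic template, every stationary point $S\succeq\lambda I$ of the noisy misfit lies within $5(1+\|B\|_{\op}/\lambda)\delta$ of $B$. The noise enters only through its $W_2$ size, which is at most twice its $g$-weighted $\dot{\mathcal H}^{-1}$ norm~\cite[Theorem 1]{Peyre}. The robustness to high-frequency noise described in~\cite{ERY} therefore holds here for all these stationary points, including those that are not global minimizers.

\section{Spurious minima for anisotropic templates}
\label{SEC:Aniso}

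In this section the data are exact, so $V=BY$, and a coupling is optimal when it maximizes $\bbE[SX\cdot BY]$. We build examples from point clouds and then smooth them.

\subsection{From point clouds to densities}

We call $(\phi,B,S_*)$ a \emph{trap} if $\phi$ is uniform on a finite set, $S_*\succeq0$, $S_*\ne B$, the optimal coupling $\pi$ at $S_*$ is unique, and $S_*$ minimizes $q_\pi$ over $\{S\succeq0\}$.

\begin{lemma}\label{LEM:Trap}
Let $(\phi,B,S_*)$ be a trap.
\begin{enumerate}
\item[(i)] $S_*$ is a strict local minimizer of $\Phi$ on $\{S\succeq0\}$. For every neighborhood of $S_*$ there is a template with a smooth positive density and the same covariance whose misfit, for the same $B$, has a local minimizer on $\{S\succeq0\}$ in that neighborhood.
\item[(ii)] Append to $X$ an independent coordinate, uniform on $\{\pm\sqrt{c'}\}$ with $0<c'\le1$, and extend $B$ and $S_*$ by the same positive diagonal entry. The result is a trap in dimension $d+1$.
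\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Birkhoff's theorem, the minimum in~\eqref{EQ:Phi} can be taken over the finitely many permutations of the support. So $\pi$ is a permutation and $\Phi=q_\pi$ near $S_*$, which proves the first claim. Let $\phi_\eps$ be the law of $\sqrt{1-\eps^2}X+\eps\Gamma$, where $\Gamma$ is an independent centered Gaussian with covariance $C$. Its misfit $\Phi_\eps$ satisfies
\[
\big|\sqrt{2\Phi_\eps(S)}-\sqrt{2\Phi(S)}\big|\le(\|S\|_{\op}+\|B\|_{\op})\,W_2(\phi_\eps,\phi),
\]
so $\Phi_\eps\to\Phi$ locally uniformly. Fix a small $r>0$. For small $\eps$, the minimum of $\Phi_\eps$ over $\{S\succeq0:\|S-S_*\|\le r\}$ is then attained at a point with $\|S-S_*\|<r$.

(ii) The cost is a sum over the two blocks of coordinates. The product of $\pi$ with the diagonal coupling minimizes both terms. Any optimal coupling must do the same, and this determines $Y$ as a function of $X$. The new gradient is $G\oplus0$. So the conditions $G\succeq0$ and $\aver{G,S_*}=0$, which characterize the minimizer of $q_\pi$ on the cone, are preserved.
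\end{proof}

\subsection{Matching of polygons}

Let $n\ge5$, $t=2\pi/n$ and $u(\alpha)=(\cos\alpha,\sin\alpha)^\top$. Let $\alpha$ and $\alpha'$ each be uniform on the multiples of $t$ modulo $2\pi$.

\begin{lemma}\label{LEM:Polygon}
Let $A\in\bbR^{2\times2}$ satisfy $\sym A\succ0$, and set $\theta=\arctan\big((A_{21}-A_{12})/\Tr A\big)$. If $t/2\le\theta<t$, then the coupling $\alpha'=\alpha+t$ maximizes $\bbE[Au(\alpha)\cdot u(\alpha')]$. It is the only maximizer if $\theta>t/2$.
\end{lemma}
\begin{proof}
Splitting $A$ into a multiple of a rotation and a traceless symmetric matrix gives
\[
Au(\alpha)\cdot u(\alpha')=\rho\cos(\alpha'-\alpha-\theta)+\rho'\cos(\alpha+\alpha'-\gamma)
\]
for some $\rho>0$, $\rho'\ge0$ and $\gamma$. The condition $\sym A\succ0$ means $\rho'<\rho\cos\theta$. The product of the two cosines is a function of $\alpha$ plus a function of $\alpha'$. Up to terms whose mean does not depend on the coupling, the expression therefore equals
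\[
\Big[\cos(\alpha'-\alpha-\theta)-\cos\theta\Big]\Big[\rho-\frac{\rho'}{\cos\theta}\cos(\alpha+\alpha'-\gamma)\Big].
\]
The second factor is positive. The first is nonpositive unless $\alpha'=\alpha+t$. At $\alpha'=\alpha+t$ it is nonnegative, and it is positive if $\theta>t/2$.
\end{proof}

\begin{theorem}\label{THM:Aniso}
Let $d\ge2$ and let $C$ be any covariance with $\eta>0$. There are a template with covariance $C$ and a smooth positive density, and a matrix $B\succ0$, for which $\Phi$ has a spurious local minimizer $S\succ0$. If $\eta\le1/2$, one can arrange $\kappa(S)\le6/\eta$.
\end{theorem}
\begin{proof}
We first take $d=2$ and $C=\diag(c,1)$ with $c=1-\eta$. For $k>1$ and $\sigma>0$, let
\begin{equation}\label{EQ:Polygon}
X=\sqrt2\,C^{1/2}u(\alpha),\qquad B=\begin{pmatrix}k&0\\0&1\end{pmatrix},\qquad S=\cos t\begin{pmatrix}k&-\sigma\\-\sigma&1\end{pmatrix}.
\end{equation}
The vector $X$ has mean zero and covariance $C$. With $Y=\sqrt2\,C^{1/2}u(\alpha')$ we have $SX\cdot BY=Au(\alpha)\cdot u(\alpha')$ for $A=2C^{1/2}BSC^{1/2}$. For the coupling $\alpha'=\alpha+t$,
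\[
\bbE[YX^\top]=\begin{pmatrix}c\cos t&-\sqrt c\,\sin t\\ \sqrt c\,\sin t&\cos t\end{pmatrix}.
\]
So the matrix~\eqref{EQ:G} has zero diagonal, and
\begin{equation}\label{EQ:G12}
2G_{12}=(k-1)\sqrt c\,\sin t-(1+c)\sigma\cos t,\qquad \tan\theta=\frac{(k-1)\sqrt c\,\sigma}{ck^2+1}.
\end{equation}
Choose $\sigma=(k-1)\sqrt c\,\tan t/(1+c)$. Then $G=0$ and
\[
\tan\theta=\nu\tan t,\qquad \nu:=\frac{c(k-1)^2}{(1+c)(ck^2+1)}<1 .
\]
The inequality $\nu>1/2$ is equivalent to $ck(\eta k-4)>\eta$. This holds for large $k$, and for $k=5/\eta$ if $\eta\le1/2$. Fix such a $k$. Since $\tan(t/2)<\frac12\tan t$, we get $t/2<\theta<t$.

As $n\to\infty$ we have $S\to B$ and $\kappa(S)\to k$. Thus $S\succ0$ and $\sym A\succ0$ for large $n$, and Lemma~\ref{LEM:Polygon} shows that we have a trap. For $d>2$ we place this example in the plane of the two extreme eigenvectors of $C$, and add the other eigendirections by Lemma~\ref{LEM:Trap}(ii) with diagonal entries $1$. Lemma~\ref{LEM:Trap}(i) completes the proof.
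\end{proof}

\paragraph{The threshold for spurious minima.} Theorem~\ref{THM:Main} excludes spurious minima with $\kappa<1/\eta-1$, and Theorem~\ref{THM:Aniso} produces them with $\kappa\le6/\eta$. For nearly isotropic templates, the threshold is thus determined up to a constant factor. The mechanism resembles cycle skipping. Every vertex of the polygon is matched to the image of its neighbor, and a small tilt of the axes makes this wrong matching the cheapest one.

\begin{remark}
The factor $\kappa+1$ in front of $\|G\|$ in~\eqref{EQ:Main} is optimal up to a factor that tends to $2$ for large $\kappa$. Take $c=1$ and $\sigma=\frac{k^2+1}{k-1}\tan(t/2)$ in~\eqref{EQ:Polygon}. Then $\theta=t/2$, so the shift is optimal for large $n$. By~\eqref{EQ:G12}, as $n\to\infty$ we have $\|S-B\|/\|G\|\to(k+k^{-1})/2$, while $\kappa(S)\to k$.
\end{remark}

\section{Singular dilations and Wasserstein iterations}
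\label{SEC:Iter}

From now on the template is isotropic. Theorem~\ref{THM:Main} leaves one way for a descent method to fail: it may flatten the template and approach a singular $S$. We determine when the boundary of the cone can hold a local minimum, and then show how to avoid it.

For $\lambda\ge0$, let $\Pi_\lambda$ be the nearest-point projection of symmetric matrices onto $\{S\succeq\lambda I\}$. It replaces each eigenvalue $r$ by $\max(r,\lambda)$ and is nonexpansive. Since $C=I$, we have for every symmetric $S'$
\begin{equation}\label{EQ:Iso}
\|S'X-BY\|_2^2=\|S'-Z\|^2+\|B\|^2-\|Z\|^2=\|S'-R\|^2+\|B\|^2-\|R\|^2 .
\end{equation}
The minimizer of this expression over $\{S'\succeq\lambda I\}$ is $\Pi_\lambda R$.

\begin{lemma}\label{LEM:Clip}
In the setting of Lemma~\ref{LEM:Matrix}, let $\lambda\ge0$. Assume that either (a) $B$ has at most two distinct eigenvalues, or (b) $\lambda I\preceq B\preceq8\lambda I$. Then
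\[
\aver{\Pi_\lambda R,B-R}\ge\frac\lambda4\Tr(B-R)\ge0 .
\]
\end{lemma}
\begin{proof}
The second inequality follows from Lemma~\ref{LEM:Matrix}(iii). Let $Rw=rw$ with $|w|=1$, and put $\beta=w^\top Bw$. From $Z^\top w=2rw-Zw$ and $w^\top Zw=r$ we get
\begin{equation}\label{EQ:Normal}
|Zw|=|Z^\top w| .
\end{equation}

(a) Let $v=Mw$. Then $|v|\le1$, and~\eqref{EQ:Normal} gives $|Bv|=|M^\top Bw|\le|Bw|$. If $b_1,b_2$ are the eigenvalues of $B$, then $(b_1+b_2)B=B^2+b_1b_2I$. Hence $v^\top Bv\le\beta$, and $r=w^\top Bv\le\beta$ by the Cauchy--Schwarz inequality. It follows that $\max(r,\lambda)(\beta-r)\ge\lambda(\beta-r)$. We sum this over an eigenbasis of $R$.

(b) Let $p=w^\top Pw$ and $h=w^\top Hw$. By~\eqref{EQ:Normal}, $|P'w|=|Pw|\le\sqrt{bp}$. So $2h\le\sqrt{bp}-p\le b/4\le2\lambda$. Together with Lemma~\ref{LEM:Matrix}(i), this gives
\[
-(\beta-r)\le h\le\lambda,\qquad -r\le p+h\le\beta+\lambda .
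\]
We claim that
\begin{equation}\label{EQ:Claim}
\max(r,\lambda)(\beta-r)+rh-\frac\lambda4(\beta-r+h)\ge0 .
\end{equation}
If $r\ge\lambda$, the left side is $(r-\lambda/4)(\beta-r+h)\ge0$. If $r<\lambda$, we use that it is affine in $h$. At $h=-(\beta-r)$ it equals $(\lambda-r)(\beta-r)\ge0$. At $h=\lambda$ it equals $\frac\lambda4(3\beta+r-\lambda)\ge\frac\lambda2(\beta-\lambda)\ge0$. This proves~\eqref{EQ:Claim}. When we sum it over an eigenbasis of $R$, the terms containing $h$ cancel by Lemma~\ref{LEM:Matrix}(ii).
\end{proof}

\subsection{Local minima at singular dilations}

\begin{theorem}\label{THM:Boundary}
Let $B\succ0$, let the data be exact, and consider $\Phi$ on $\{S\succeq0\}$.
\begin{enumerate}
\item[(i)] If $B$ has at most two distinct eigenvalues, then for every isotropic template $B$ is the only local minimizer.
\item[(ii)] If $B$ has at least three distinct eigenvalues, then for some isotropic template with a smooth positive density there is a spurious local minimizer. It is necessarily singular.
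\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $S$ be a local minimizer and let $\pi$ be optimal at $S$. Then $S$ is also a local minimizer of the convex function $q_\pi$, so $S=\Pi_0R$. By~\eqref{EQ:Expand} and Lemma~\ref{LEM:Clip}(a), $q_\pi(S)\ge q_0(S)$. Thus the diagonal coupling is optimal too. For that coupling $R=B$, and the same argument gives $S=\Pi_0B=B$.

(ii) The last assertion follows from Theorem~\ref{THM:Main}. By Lemma~\ref{LEM:Trap}, it suffices to construct an isotropic trap when $d=3$ and the eigenvalues of $B$ are distinct.

\emph{The basis.} Choose a unit vector $e_1$ that is close to an eigenvector of $B$ and has nonzero components along all three eigenvectors. Apply the Gram--Schmidt process to $e_1,Be_1,B^2e_1$. In the resulting basis,
\[
B_{13}=0,\qquad B_{23}>0,\qquad 0<2B_{12}<B_{11}.
\]

\emph{The template.} Let $i$ be uniform on $\{1,\dots,n\}$, and set $i^*=n+1-i$. The words even and odd refer to this reflection. Let $z(i)$ be the increasing arithmetic progression with mean $0$ and variance $1$. It is odd, and $|z|<\sqrt3$. The function $\chi=\sqrt{n/2}\,(\mathbf 1_{\{n\}}-\mathbf 1_{\{1\}})$ is odd and nondecreasing, has variance $1$, and satisfies $0<c_n:=\bbE[z\chi]<\sqrt{6/n}$. Hence
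\[
y_0:=(c_nz-\chi)/\sqrt{1-c_n^2}
\]
is odd, has variance $1$, and is orthogonal to $z$. We fix $n$ so large that $\frac{B_{23}}{B_{11}+B_{22}}\,z-y_0$ is strictly increasing.

Take an even function $y_1$ with mean $0$ and variance $1$. Set $y=y_0\cos\omega+y_1\sin\omega$ and $\mu=\cos2\omega$, and define
\[
D=\begin{pmatrix}B_{22}&\frac{1+\mu}2B_{23}\\[2pt] \frac{1+\mu}2B_{23}&\mu B_{33}\end{pmatrix},\qquad \rho=\frac{(1+\mu)B_{23}}{2(B_{11}+B_{22})}.
\]
By continuity, we can fix a small $\omega>0$ for which $D\succ0$ and $\rho z-y$ is strictly increasing. Note that $\mu<1$.

Now rotate the last two basis vectors slightly, so that $B_{13}=\eps>0$. The other entries of $B$, and those of $D$, change by $O(\eps)$. In the new basis, with an independent uniform sign $\zeta$, let
\[
X=(\zeta,z(i),y(i)),\qquad Y=(\zeta,z(i^*),y(i^*)).
\]
Both vectors are uniform on the same set of $2n$ points. This template is isotropic, and $M=\bbE[YX^\top]=\diag(1,-1,-\mu)$.

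\emph{The minimizer.} The matrix $R=\sym(BM)$ has first row $(B_{11},0,\frac{1-\mu}2\eps)$ and lower right block $-D$. For small $\eps$ it has two negative eigenvalues and one positive eigenvalue $s=B_{11}+O(\eps)$. The corresponding eigenvector $w=(1,w_2,w_3)$ solves
\[
(sI+D)(w_2,w_3)^\top=\big(0,\tfrac{1-\mu}2\eps\big)^\top .
\]
Thus $0<w_3=O(\eps)$ and $w_2/w_3=-\rho+O(\eps)$. By~\eqref{EQ:Iso}, the matrix $S_*=\Pi_0R=s\,ww^\top/|w|^2$ minimizes the cost of our coupling over the cone.

It remains to see that this coupling is the only optimal one at $S_*$. The quantity $S_*X\cdot BY$ is a positive multiple of the product of
\begin{align*}
w\cdot X&=\zeta-w_3\big(\rho z(i)-y(i)+O(\eps)\big),\\
Bw\cdot Y&=B_{11}\zeta-B_{12}z(i)+O(\eps).
\end{align*}
For small $\eps$, both are strictly decreasing in $i$ when $\zeta$ is fixed. Moreover, all their values with $\zeta=1$ exceed all their values with $\zeta=-1$; for the second this uses $\sqrt3B_{12}<B_{11}$. The two functions therefore put the $2n$ points in the same strict order. By the rearrangement inequality, our coupling is the unique maximizer of $\bbE[S_*X\cdot BY]$.
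\end{proof}

\paragraph{One, two and three stretch factors.} For isotropic template densities, the landscape is classified by the number of distinct eigenvalues of $B$. With one, the misfit is convex. With two, it is nonconvex but has no spurious minima even on the closed cone. This covers all remaining planar dilations and all uniaxial ones. With three or more, spurious minima can occur, but only where the template collapses.

\subsection{Iterative solution of the matching problem}

Suppose that we know a number $\lambda>0$ with $B\succeq\lambda I$. Given $S_k$, we compute any optimal coupling $(X,V)$ at $S_k$ and form $A_k=\bbE[VX^\top]$. We consider the two updates
\begin{align}
S_{k+1}&=\Pi_\lambda(\sym A_k),\label{EQ:Grad}\\
S_{k+1}&=\Pi_\lambda\big((A_kA_k^\top)^{1/2}\big).\label{EQ:Polar}
\end{align}
Since $\sym A_k=S_k-G$, the first is projected gradient descent with unit step. It is also the alternation between transport and transformation of Cohen and Guibas~\cite{CG}, applied to our model. The second takes the best linear fit $A_k$ for the current coupling and discards its rotational factor.

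\begin{theorem}\label{THM:Iter}
Let $\phi$ be isotropic, $B\succeq\lambda I$ and $\kappa_0=\|B\|_{\op}/\lambda$. For every $S_0\succeq\lambda I$, the iteration~\eqref{EQ:Polar} satisfies
\begin{equation}\label{EQ:Rate}
\|S_k-B\|\le\Big(1-\frac1{10\kappa_0}\Big)^k\|S_0-B\|+35\kappa_0\delta .
\end{equation}
The same bound holds for~\eqref{EQ:Grad} if $B$ has at most two distinct eigenvalues or if $\kappa_0\le8$.
\end{theorem}
\begin{proof}
We use the notation of Section~\ref{SUBSEC:Reduction} at $S=S_k$, so that $A_k=Z+N$. Put $\bar S=\Pi_\lambda R$ for~\eqref{EQ:Grad} and $\bar S=\Pi_\lambda P$ for~\eqref{EQ:Polar}. In both cases $\|S_{k+1}-\bar S\|\le\sqrt2\,\delta$, by $\|N\|\le\delta$ and~\eqref{EQ:AY}. We claim that
\begin{equation}\label{EQ:Contract}
\Big(1+\frac1{4\kappa_0}\Big)\|\bar S-B\|^2\le\|S_kX-BY\|_2^2 .
\end{equation}

For~\eqref{EQ:Grad}, identities~\eqref{EQ:Iso} and~\eqref{EQ:Expand} give
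\[
\|S_kX-BY\|_2^2\ge\|\bar SX-BY\|_2^2=\|\bar S-B\|^2+2\aver{\bar S,B-R}.
\]
By Lemmas~\ref{LEM:Clip} and~\ref{LEM:Matrix}(iii), the last term is at least $\|B-R\|^2/(4\kappa_0)$. Since $\|B-R\|\ge\|B-\bar S\|$, the claim follows.

For~\eqref{EQ:Polar}, identity~\eqref{EQ:Iso} gives $\|S_kX-BY\|_2^2\ge\|B\|^2-\|P\|^2$. We work in an eigenbasis of $P$, with eigenvalues $p_j$, and set $s_j=\max(p_j,\lambda)$. Since $P\preceq B$ and $\lambda I\preceq B$, we have $p_j\le s_j\le B_{jj}$. Hence
\begin{align*}
\|B\|^2-\|P\|^2-\|\bar S-B\|^2&=\sum_j\big[2s_j(B_{jj}-s_j)+(s_j+p_j)(s_j-p_j)\big]\\
&\ge\lambda\Tr(B-P)\ge\kappa_0^{-1}\|B-P\|^2\ge\kappa_0^{-1}\|B-\bar S\|^2,
\end{align*}
where we used $0\preceq B-P\preceq\|B\|_{\op}I$. This proves~\eqref{EQ:Contract}.

As $\kappa_0\ge1$, we have $(1+\frac1{4\kappa_0})^{-1/2}\le1-\frac1{10\kappa_0}$. Combining~\eqref{EQ:Contract} with~\eqref{EQ:Compete} yields
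\[
\|S_{k+1}-B\|\le\Big(1-\frac1{10\kappa_0}\Big)\|S_k-B\|+(2+\sqrt2)\delta,
\]
and~\eqref{EQ:Rate} follows by summing a geometric series.
\end{proof}

\begin{remark}
Some restriction on $B$ is needed for~\eqref{EQ:Grad}. In the trap constructed for Theorem~\ref{THM:Boundary}(ii), the same coupling stays uniquely optimal near $S_*$. For small $\lambda$, the matrix $\Pi_\lambda R\ne B$ is therefore an attracting fixed point of~\eqref{EQ:Grad}. The update~\eqref{EQ:Polar} escapes from it using the same transport computation.
\end{remark}

\section{Concluding remarks}
\label{SEC:Concl}

We have shown that the convexity of $W_2^2$ under dilations is lost once the axes are unknown, while its main consequence survives for isotropic templates. The true dilation is the only nonsingular stationary point, the gradient controls the error, and a simple iteration converges from every admissible initial guess. Scalar covariance is the exact condition on second moments under which this holds for all shapes. A template can always be made isotropic by applying $C^{-1/2}$, but this changes the admissible deformations from $S$ to $SC^{-1/2}$.

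With exact data, $B$ can also be read from the covariance of $g$, just as a translation can be read from its mean. As with the convexity theorems of~\cite{EFY,EY}, the purpose of the results is to describe the misfit that a general descent method works with.

Several questions remain. We do not claim that the constant $8$ in Theorem~\ref{THM:Iter} is optimal, and the threshold in Section~\ref{SEC:Aniso} is known only up to a constant factor. Our counterexamples are sums of narrow bumps, and we do not know whether anisotropic log-concave templates can have spurious minima. It would also be useful to treat data that are observed only through projections.

\begin{thebibliography}{99}

\bibitem{Aldrigo} P.~Aldrigo, On the closure under barycenters of location-scatter families with a normalized generator, arXiv:2610.32446, 2026.

\bibitem{AJJ} D.~Alvarez-Melis, S.~Jegelka and T.~S.~Jaakkola, Towards optimal transport with global invariances, AISTATS 2019; arXiv:1806.09277.

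\bibitem{AM} S.~Amari and T.~Matsuda, Information geometry of Wasserstein statistics on shapes and affine deformations, arXiv:2307.12508.

\bibitem{AY} H.~Araki and S.~Yamagami, An inequality for Hilbert--Schmidt norm, Comm. Math. Phys. 81 (1981), 89--96.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BJL} R.~Bhatia, T.~Jain and Y.~Lim, On the Bures--Wasserstein distance between positive definite matrices, Expo. Math. 37 (2019), 165--191.

\bibitem{CG} S.~Cohen and L.~Guibas, The earth mover's distance under transformation sets, Proc. ICCV, 1999.

\bibitem{EF} B.~Engquist and B.~D.~Froese, Application of the Wasserstein metric to seismic signals, Commun. Math. Sci. 12 (2014), 979--988.

\bibitem{EFY} B.~Engquist, B.~D.~Froese and Y.~Yang, Optimal transport for seismic full waveform inversion, Commun. Math. Sci. 14 (2016), 2309--2330; arXiv:1602.01540.

\bibitem{ERY} B.~Engquist, K.~Ren and Y.~Yang, The quadratic Wasserstein metric for inverse data matching, arXiv:1911.06911.

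\bibitem{EY} B.~Engquist and Y.~Yang, Optimal transport based seismic inversion: beyond cycle skipping, Comm. Pure Appl. Math. 75 (2022), 2201--2244; arXiv:2002.00031.

\bibitem{Gelbrich} M.~Gelbrich, On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces, Math. Nachr. 147 (1990), 185--203.

\bibitem{Kittaneh} F.~Kittaneh, Inequalities for the Schatten $p$-norm. III, Comm. Math. Phys. 104 (1986), 307--310.

\bibitem{PSW} S.~Pal, B.~Sen and T.-K.~L.~Wong, On the Wasserstein alignment problem, arXiv:2503.06838.

\bibitem{Peyre} R.~Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, ESAIM Control Optim. Calc. Var. 24 (2018), 1489--1501.

\bibitem{Villani} C.~Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.

\end{thebibliography}

\end{document}
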